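\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumitem,booktabs}
\newtheorem{condition}{Condition}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ke}{K_{\mathrm{eff}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf Synthetic Controls with Correlated Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far matching on $K$ outcomes over $T_0$ periods can reduce the bias of a synthetic control (SC) when the fit is imperfect and the shocks to different outcomes are correlated in an unknown way.
With a fixed donor pool, the minimax conditional bias has order $(\Ke T_0)^{-1/2}$, where $\Ke$ is the larger of an effective rank of the shocks and an effective rank of the period-by-outcome matrix of factor coefficients.
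Convex weights that match with the inverse square root of an estimated covariance matrix attain this rate without knowledge of either rank.
If the correlation is unrestricted, additional outcomes can lower the bias from $T_0^{-1/2}$ to $T_0^{-1}$, and no method can lower it further.
\end{abstract}

\noindent{\it Keywords:} Synthetic control; Multiple outcomes; Correlated shocks; Minimax rate

\noindent{\it JEL codes:} C13, C23, C38

\section{Introduction}

The synthetic control (SC) method of Abadie, Diamond and Hainmueller (2010) predicts the untreated path of a treated unit by a weighted average of control units. Its usual justification requires a long pre-treatment history. Tian, Lee and Panchenko (2023) propose to make up for a short history by matching on several related outcomes. With $K$ outcomes and $T_0$ pre-treatment periods they bound the bias by $O(1/\sqrt{KT_0})$, so that doubling the outcomes is as good as doubling the history. The bound assumes that all $KT_0$ variables are matched exactly and that the shocks are independent across outcomes. An exact match generally fails once the variables outnumber the donors. Independence is doubtful for series such as output, prices and tax revenue, which a single local event moves together.

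The main contribution of this paper is to find what the outcomes are worth when both assumptions are removed. Let $\rho\in[1,K]$ bound the largest eigenvalue of the covariance matrix of a unit's $K$ shocks. Suppose for the moment that there is one unobserved predictor. Arrange its coefficients in a $T_0\times K$ matrix $\Lambda$, and let $\gamma_1,\gamma_2,\dots$ be the eigenvalues of $\Lambda'\Lambda/(KT_0)$. We show that, with a fixed donor pool, the minimax conditional bias has order
\begin{equation}\label{eq:main}
\frac{1}{\sqrt{\Ke T_0}},\qquad \Ke=\max\Big\{\frac{K}{\rho},\ \Big(\sum_j\gamma_j^{2/3}\Big)^{3}\Big\}.
\end{equation}
The upper and lower bounds match for every $K$, $T_0$, $\rho$ and every spectrum with $\sum_j\gamma_j$ of order one. One estimator attains the rate in all cases. It has convex weights, is computed by convex programs, and does not use $\rho$, $\Lambda$ or the number of predictors.

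Three consequences matter in practice. First, pooling outcomes does not require weakly correlated shocks. If $K\le T_0$ and $\Lambda$ is well conditioned, the rate $1/\sqrt{KT_0}$ holds under every correlation pattern, including perfect correlation. Second, outcomes and periods are not interchangeable. With unrestricted correlation, any number of outcomes can at best make $T_0$ periods as informative as $T_0^2$ periods of one outcome, so a single period never suffices. Third, the outcomes that help under unrestricted correlation are those that respond to the predictors along different time paths.

Several studies address imperfect fit. Ferman and Pinto (2021) show that the conventional estimator generally remains biased when the donor pool is fixed, and Shi et al.\ (2021) and Fry (2023) remove this bias by using other units as instruments. Hirshberg (2021) analyzes SC as a regression with correlated errors in variables, with bounds that depend on the largest eigenvalue of the noise covariance. Amjad et al.\ (2019) denoise the concatenated outcomes by a low-rank approximation. The term $K/\rho$ in \eqref{eq:main} is what one would expect from this literature, and it agrees with the warning of Boivin and Ng (2006) that correlated series may add little to factor analysis. To our knowledge, the second term, the estimator that attains it and the matching lower bound are new.

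The closest work is Sun, Ben-Michael and Feller (2025). For independent shocks and imperfect fit, they bound the bias of concatenated weights by $O(1)$. They bound the bias of weights fitted to the average outcome by $O(1/\sqrt K)$, provided that averaging does not cancel the signal. They conjecture that some stationarity condition is necessary for their rates under correlated shocks, and expect pooling by their methods to bring no gain under perfect correlation. We show that a suitably weighted match can gain without any restriction on the correlation across outcomes. This gain does need the covariance to be stable over time, and we prove that it disappears if the covariance can change freely.

Several ingredients are borrowed. The noise corrections come from total least squares (Gleser, 1981) and from diagonal plus low-rank decomposition (Saunderson et al., 2012). We also use cross-fitting, the small-ball method of Mendelson (2015), and a rotation-invariant prior in the manner of Chamberlain and Moreira (2009). The exponent $2/3$ has a precedent in distribution testing (Valiant and Valiant, 2017), and inverse square root weighting has one in online optimization (Duchi, Hazan and Singer, 2011).

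Section~\ref{sec:theory} presents the model, the estimator and the bounds. Section~\ref{sec:examples} evaluates them in examples, and Section~\ref{sec:conclusion} closes with advice for applications. Appendix~A contains the proofs.

\section{Theoretical Framework}\label{sec:theory}

\subsection{Correlated outcomes framework}

There are $N=J+1$ units, $K$ outcomes and $T$ periods. Unit 1 is treated after period $T_0\ge1$, with effects $\tau_{1t,k}$, and units $2,\dots,N$ are never treated. As in Tian et al.\ (2023), the untreated outcomes are
\begin{equation}\label{eq:model}
Y^0_{it,k}=\delta_{t,k}+Z_i'\theta_{t,k}+\mu_i'\lambda_{t,k}+\varepsilon_{it,k},
\end{equation}
where the predictors $Z_i$ are observed and the predictors $\mu_i\in\R^f$ are not. Only the shocks $\varepsilon_{it,k}$ are random. The vectors $Y_{it}$ and $\varepsilon_{it}$ in $\R^K$ collect the outcomes and shocks of unit $i$ in period $t$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $\ell_p$ norm of the singular values. Thus $\|\cdot\|_1$ is the nuclear norm and $\|\cdot\|_2$ is the Frobenius norm.

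Let $\mathcal W$ be the set of nonnegative weights $w=(w_2,\dots,w_N)'$ with $\sum_jw_j=1$ and $\sum_jw_jZ_j=Z_1$. Let $b(w)=\mu_1-\sum_jw_j\mu_j$ be the imbalance in the unobserved predictors. For weights $\hat w\in\mathcal W$ computed from the pre-treatment data, the estimator $\hat\tau_{1t,k}=Y_{1t,k}-\sum_j\hat w_jY_{jt,k}$ satisfies
\begin{equation}\label{eq:error}
\hat\tau_{1t,k}-\tau_{1t,k}=b(\hat w)'\lambda_{t,k}+\Big(\varepsilon_{1t,k}-\sum_j\hat w_j\varepsilon_{jt,k}\Big).
\end{equation}
We call the first term the \emph{conditional bias}. It is the mean error given the pre-treatment data whenever the shocks at $t$ are independent of those data, and it is the quantity bounded by Sun et al.\ (2025). We measure it by $\E|b(\hat w)|$.

\begin{condition}\label{c:shock} For fixed $m\ge0$ and $\kappa\ge1$:
\begin{enumerate}[label=\arabic*)]
\item the shocks have mean zero, are independent across units, and are independent across any two sets of periods that are more than $m$ apart;
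\item $\Var(\varepsilon_{it})=\Sigma_i$, with $\tr\Sigma_i\le K$ and $\|\Sigma_i\|\le\rho$ for some $\rho\in[1,K]$;
\item $\E(x'\varepsilon_{it})^4\le\kappa(x'\Sigma_ix)^2$ for all $x\in\R^K$.
\end{enumerate}
\end{condition}

The trace bound sets the scale of the outcomes, so that the average shock variance is at most one. Independent shocks with variances at most one have $m=0$ and $\rho=1$. At $\rho=K$ the eigenvalue bound is redundant and the correlation is unrestricted. The matrices $\Sigma_i$ may be singular.

\begin{condition}\label{c:rank}
The smallest eigenvalue of $\frac1{KT_0}\sum_{t\le T_0,k}\lambda_{t,k}\lambda_{t,k}'$ is at least $\underline\xi>0$, and $\frac1{KT_0}\sum_{t\le T_0,k}(|\theta_{t,k}|^2+|\lambda_{t,k}|^2)\le\bar\xi$.
\end{condition}

\begin{condition}\label{c:hull}
There is $w^*\in\mathcal W$ with $b(w^*)=0$.
\end{condition}

The first part of Condition~\ref{c:rank} is the rank condition of Tian et al.\ (2023). Condition~\ref{c:hull} replaces their perfect fit by a requirement on the predictors alone. The vector $w^*$ need not be unique or interior. To separate signal from noise with finitely many units, we need one more condition.

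\begin{condition}\label{c:id} The researcher knows that one specified case below holds.
\begin{enumerate}[label=(\alph*)]
\item The stacked pre-treatment shocks $\varepsilon_i=(\varepsilon_{i1}',\dots,\varepsilon_{iT_0}')'$ have the same covariance matrix $V$ for all $i$, and $\Var(\varepsilon_i'A\varepsilon_i)\le\kappa\tr(AVAV)$ for all symmetric $A$.
\item In the design with rows $(1,Z_i',\mu_i')$, $i=1,\dots,N$, every unit has leverage at most $1/4$.
\end{enumerate}
\end{condition}

The variance bound in (a) holds for Gaussian shocks and, for suitable $\kappa$, for any linear transformation of independent standardized variables with bounded fourth moments. Case (b) asks for a richer donor pool and in return lets each unit have its own covariance matrix.

For $b\in\R^f$, let $\Lambda(b)$ be the $T_0\times K$ matrix with entries $b'\lambda_{t,k}$, and let $\gamma_j(b)$ be the eigenvalues of $\Lambda(b)'\Lambda(b)/(KT_0)$. The \emph{effective number of outcomes} is
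\begin{equation}\label{eq:keff}
\Ke=\max\{K/\rho,\ K_\lambda\},\qquad K_\lambda=\min_{|b|=1}\Big(\sum_j\gamma_j(b)^{2/3}\Big)^3 .
\end{equation}
Condition~\ref{c:rank} and H\"older's inequality give $\underline\xi^2\le K_\lambda\le\bar\xi^2\min\{K,T_0\}$. If $f=1$ and the nonzero eigenvalues are $r$ copies of $1/r$, then $K_\lambda=r$.

\subsection{Constructing the weights}

Let $H=I_N-\mathbf 1\mathbf 1'/N$ and $\bar Y_t=\sum_iY_{it}/N$. For a set of periods $\cT$ and a positive definite $K\times K$ matrix $M$, let $G(\cT,M)$ be the $N\times N$ matrix with entries
\[
G_{ij}(\cT,M)=\sum_{t\in\cT}(Y_{it}-\bar Y_t)'M(Y_{jt}-\bar Y_t).
\]
With $v(w)=(1,-w')'$, the concatenated estimator minimizes $v(w)'Gv(w)$ using all pre-treatment periods and $M=I_K$. We make two changes.

The first removes the shock variances from $G$. In case (a), let $\cF(G)=G-\hat dH$, where $\hat d$ is the smallest eigenvalue of $G$ on the subspace orthogonal to $\mathbf 1$. In case (b), let $\hat D$ minimize $\|G-HDH\|_1$ over diagonal $D$, and let $\cF(G)$ be $G-H\hat DH$ with its negative eigenvalues set to zero. In both cases $\cF(G)$ is positive semidefinite.

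The second change is to learn $M$. Let $\cT_1$ be the first $\lceil T_0/2\rceil$ pre-treatment periods and $\cT_2$ the rest. Let $\cT_h^*$ consist of the periods of the other half that are more than $m$ away from $\cT_h$. Empty sums are zero. Put $\mathcal U=\{1\}$ in case (a) and $\mathcal U=\{1,\dots,N\}$ in case (b), and let
\[
\mathcal V_i=\{v\in\R^N:\ v_i=1,\ \mathbf 1'v=0,\ |v|^2\le2\}.
\]
\begin{enumerate}[label=\arabic*)]
\item For $h=1,2$ and $i\in\mathcal U$, let $v^{h,i}$ minimize $v'\cF(G(\cT_h^*,I_K))v$ over $\mathcal V_i$. Form the preliminary gaps $g_t^{h,i}=\sum_lv_l^{h,i}Y_{lt}$ for $t\in\cT^*_h$.
\item Set
\[
\Omega_h=\frac1{T_0}\Big(KI_K+\sum_{i\in\mathcal U}\sum_{t\in\cT_h^*}g_t^{h,i}(g_t^{h,i})'\Big),\qquad M_h=\Omega_h^{-1/2}.
\]
\item Choose
\begin{equation}\label{eq:weights}
\hat w\in\arg\min_{w\in\mathcal W}\ v(w)'\,\cF\big(G(\cT_1,M_1)+G(\cT_2,M_2)\big)\,v(w).
\end{equation}
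\end{enumerate}
Ties are broken by any measurable rule that depends only on the objective being minimized.

Generalized least squares would use the exponent $-1$ in step 2, and concatenation uses $0$. A heuristic, which the proofs do not use, explains the choice $-1/2$. Suppose that a share $\pi_j$ of the shock variance lies along the $j$th eigenvector of $\Lambda'\Lambda$. Because the coefficients are unknown, a weak direction contributes information of order $(\gamma_j/\pi_j)^2$ per period. The total is smallest at $\pi_j\propto\gamma_j^{2/3}$, where it equals $K_\lambda$. There, the efficient weight $\gamma_j/\pi_j^2$ is proportional to $\pi_j^{-1/2}$.

\subsection{The minimax bias}

The first proposition bounds the bias of these weights in finite samples.

\begin{prop}\label{p:upper}
Under Conditions \ref{c:shock}--\ref{c:id}, for all $K\ge1$ and $T_0\ge1$, the weights \eqref{eq:weights} satisfy
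\[
\E|b(\hat w)|\le\frac{C}{\sqrt{\Ke T_0}},
\]
where $C$ depends only on $J$, $m$, $\kappa$, $\underline\xi$, $\bar\xi$ and the donors' predictors. In particular, $|\E(\hat\tau_{1t,k})-\tau_{1t,k}|\le C|\lambda_{t,k}|/\sqrt{\Ke T_0}$ for every $t>T_0+m$.
\end{prop}

The bound holds even when $K$ is far larger than $T_0$. The proof needs only that a multiple of $\Omega_h$ dominates $\Sigma_i$, which is much easier to achieve than an accurate estimate of $\Sigma_i$.

For the converse, take no observed predictors and one unobserved predictor. Fix donor values $\mu_2,\dots,\mu_N$ that are not all equal, and fix the post-treatment coefficients. Let $\Lambda^\circ$ be any $T_0\times K$ matrix with $\underline\xi\le\|\Lambda^\circ\|_2^2/(KT_0)\le\bar\xi$. Let $\mathcal P(\Lambda^\circ,\rho)$ be the class of models \eqref{eq:model} in which
\begin{itemize}
\item the pre-treatment coefficient matrix is $U\Lambda^\circ$ for some orthogonal $U$;
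\item $\mu_1$ lies in the range of the donor values, and $\delta_{t,k}$ and $\tau_{1t,k}$ are arbitrary;
\item the $\varepsilon_{it}$ are i.i.d.\ $N(0,\Sigma)$ for some $\Sigma$ with $\tr\Sigma\le K$ and $\|\Sigma\|\le\rho$.
\end{itemize}
This class describes a researcher who knows $\Lambda'\Lambda$ but not $\Lambda$. Its members satisfy Conditions \ref{c:shock}--\ref{c:hull} and \ref{c:id}(a) with $m=0$ and $\kappa=3$, and share one value of $\Ke$. Let $\bar\tau_k$ and $\bar\lambda_k$ be the averages of $\tau_{1t,k}$ and $\lambda_{t,k}$ over $t>T_0$.

\begin{prop}\label{p:lower}
There is $c>0$, depending only on $\bar\xi$ and the donor values, such that for all $K$, $T_0$, $\Lambda^\circ$ and $\rho\in[1,K]$,
\[
\frac{c}{\sqrt{\Ke T_0}}\le\inf_{\tilde w}\sup_{\mathcal P(\Lambda^\circ,\rho)}\E|b(\tilde w)|\le\frac{C}{\sqrt{\Ke T_0}} .
\]
The infimum is over all weights computed from the pre-treatment data, convex or not. Moreover, for every $T>T_0$, every estimator $\tilde\tau$ based on the entire panel satisfies
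\[
\sup_{\mathcal P(\Lambda^\circ,\rho)}\E|\tilde\tau-\bar\tau_k|\ge\frac{c|\bar\lambda_k|}{\sqrt{\Ke T_0}} .
\]
\end{prop}

The second statement shows that the limit is not special to SC. Conversely, averaging \eqref{eq:error} over $T_1=T-T_0$ periods shows that our estimator of $\bar\tau_k$ has mean absolute error $O((\Ke T_0)^{-1/2}+T_1^{-1/2})$, if $\bar\lambda_k$ and the shock variances of outcome $k$ are bounded. Thus $\Ke T_0$ is the evaluation horizon at which the bias begins to dominate the post-treatment noise.

Two further limits hold for any number of donors, even if the coefficients are known.

\begin{prop}\label{p:limits}
In the setting of Proposition~\ref{p:lower}, suppose that $U=I_{T_0}$ is known. There is $c>0$, depending only on $\bar\xi$ and the length of the range of the donor values, such that for any weights $\tilde w$:
\begin{enumerate}[label=\arabic*)]
\item $\sup\E|b(\tilde w)|\ge c/\sqrt{T_0\max\{K/\rho,\operatorname{rank}\Lambda^\circ\}}$, which is at least $c/T_0$ when $\rho=K$;
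\item if $\Sigma$ may differ across periods, subject to the same bounds in each period, then $\sup\E|b(\tilde w)|\ge c\sqrt{\rho/(KT_0)}$.
\end{enumerate}
\end{prop}

\subsection{Allowing outcome-specific levels}

Tian et al.\ (2023) recommend demeaning when units differ in level. Suppose that arbitrary intercepts $\alpha_{i,k}$ are added to \eqref{eq:model}. Whenever steps 1--3 use a block $\cT_h$ or $\cT_h^*$, first subtract from each series its mean over that block. Call the resulting weights $\hat w^{\mathrm{DM}}$.

\begin{coro}\label{cor:dm}
Suppose that Conditions \ref{c:shock}--\ref{c:id} hold, with the eigenvalue bound in Condition~\ref{c:rank} imposed on the coefficients demeaned within each half. Compute $K_\lambda$ from those demeaned coefficients. Then $\E|b(\hat w^{\mathrm{DM}})|\le C/\sqrt{\Ke T_0}$.
\end{coro}

The corollary concerns the imbalance in the predictors. A demeaned estimate of the treatment effect also contains the usual error of order $T_0^{-1/2}$ from estimating the intercept of the target outcome.

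\section{Analytical Illustrations}\label{sec:examples}

Take $f=1$, $\sum_j\gamma_j=1$ and $\rho=K$, and put $r=\min\{K,T_0\}$. Table~\ref{tab} evaluates \eqref{eq:keff} for several spectra.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Spectrum of the coefficients & Order of $\Ke$ & Minimax bias if $K\ge T_0$\\
\midrule
Rank one & $1$ & $T_0^{-1/2}$\\
$\gamma_j\propto j^{-\alpha}$ for $j\le r$, with $\alpha>3/2$ & $1$ & $T_0^{-1/2}$\\
$\gamma_j\propto j^{-\alpha}$ for $j\le r$, with $1<\alpha<3/2$ & $r^{3-2\alpha}$ & $T_0^{\alpha-2}$\\
$\gamma_j\propto j^{-\alpha}$ for $j\le r$, with $0\le\alpha<1$ & $r$ & $T_0^{-1}$\\
\bottomrule
\end{tabular}
\caption{The value of additional outcomes under unrestricted correlation.}\label{tab}
\end{table}

First, full rank does not guarantee a gain. The eigenvalues of the covariance matrix of a random walk decay with $\alpha=2$. If the coefficients have such a spectrum, additional outcomes improve the worst-case bias by at most a constant factor.

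Second, the simulation design of Tian et al.\ (2023) is a most favorable case. Apart from outcome-specific means, its coefficients are independent standard normal draws. For such draws $\sum_j\gamma_j\to1$ in probability as $KT_0\to\infty$, and $\E\sum_j\gamma_j^2=(K+T_0+1)/(KT_0)$. H\"older's inequality gives $K_\lambda\ge(\sum_j\gamma_j)^4/\sum_j\gamma_j^2$, so $K_\lambda$ has order $r$ in probability.

Third, the choice of $M$ matters. Let $\varepsilon_{it,k}=\eta_{it}$ for all $k$, where $\eta$ is an $N\times T_0$ standard normal matrix. Let $K\ge2$, and let $\Lambda$ have zero row sums and $\min\{K-1,T_0\}$ equal nonzero singular values. Averaging the outcomes then removes the signal entirely. With no observed predictors, the matrix $G$ used by concatenation is $KH(T_0\mu\mu'+\eta\eta')H$, where $\mu=(\mu_1,\dots,\mu_N)'$. It depends on $K$ only through a known scale factor, so no procedure based on it gains from a larger $K$. The weights \eqref{eq:weights} have bias $O(1/\sqrt{rT_0})$.

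\section{Conclusion}\label{sec:conclusion}

With a fixed donor pool, $K$ outcomes observed for $T_0$ periods are worth $\Ke T_0$ periods of a single outcome. There are two separate sources of gain, weakly correlated shocks and diverse coefficient paths, and one estimator obtains whichever is larger.

For applied work this suggests two questions. With only one or two pre-treatment periods, can weak correlation of the shocks be defended? No method can make the bias vanish in that case without restricting the correlation. With a moderate history, do the outcomes respond to the common predictors at different times? If so, and if their covariance is stable, they are useful even when their shocks are strongly correlated.

The results have limits. They keep the assumption that all outcomes share the unobserved predictors, and $K_\lambda$ depends on the relative scaling of the outcomes. The upper bound allows any fixed number of predictors, while the matching lower bound is proved for one. The constants in Propositions \ref{p:upper} and \ref{p:lower} depend on the donor pool, and we have not evaluated them numerically. The sharp rate for a growing donor pool remains open, although Proposition~\ref{p:limits} applies there too.

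\appendix
\section{Technical Derivations and Proofs}
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

\subsection*{Lemmas for the upper bound}

Constants $c$ and $C$ may change from line to line and depend only on the quantities listed in Proposition~\ref{p:upper}. Standard basis vectors are denoted by $e_i$.

Let $E_i$ and $S_i$ be the $T_0\times K$ matrices with entries $\varepsilon_{it,k}$ and $(Z_i-\bar Z)'\theta_{t,k}+(\mu_i-\bar\mu)'\lambda_{t,k}$, where $\bar Z$ and $\bar\mu$ are averages over units. The pre-treatment data of unit $i$ equal $S_i+E_i$ plus a matrix common to all units. Conditions \ref{c:shock}--\ref{c:hull} give
\begin{equation}\label{eq:size}
\|S_i\|_2^2\le CKT_0,\qquad\E\|E_i\|_2^2\le KT_0 .
\end{equation}
Let $\Pi$ be the orthogonal projector in $\R^N$ onto the span of the centered predictor columns, and let $Q=H-\Pi$. The leverage of unit $i$ is $\ell_i=1-Q_{ii}$.

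Let $P_\cT$ be the coordinate projector in $\R^{T_0}$ onto the periods $\cT$. Define
\[
\langle A,B\rangle_{\cT,M}=\tr(A'P_\cT BM),\quad L_{ij}(\cT,M)=\langle S_i,S_j\rangle_{\cT,M},\quad\chi(M)=\max_i\|M\Sigma_iM\|.
\]
Each matrix $L=L(\cT,M)$ is positive semidefinite and satisfies $L=\Pi L\Pi$. Call a matrix $D$ \emph{admissible} if it is a multiple of $I_N$ in case (a), or diagonal in case (b).

\begin{lemma}\label{l:correct}
Let $L=\Pi L\Pi$ be positive semidefinite, $D$ admissible and $\Xi$ symmetric. Then
\[
\|\cF(L+H(D+\Xi)H)-L\|\le C\|\Xi\|_2 .
\]
\end{lemma}

\begin{proof}
In case (a), write $D=dI_N$. The vector $v(w^*)$ is orthogonal to $\mathbf 1$ and satisfies $\Pi v(w^*)=0$. The smallest eigenvalue of $L$ on $\mathbf 1^\perp$ is therefore zero. Hence $|\hat d-d|\le\|\Xi\|$, and the error is at most $2\|\Xi\|$.

In case (b), take any $d\in\R^N$. The matrix $\Pi+Q\diag(\operatorname{sgn}d)Q$ has operator norm at most one. Take its inner product with $L+H\diag(d)H$, and use $\Pi_{ii}\le\ell_i$ and $\sum_{l\ne i}Q_{il}^2=\ell_i(1-\ell_i)$. Since $\ell_i\le1/4$,
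\[
\|L+H\diag(d)H\|_1\ge\tr L+\sum_i|d_i|\big\{-\ell_i+(1-\ell_i)^2-\ell_i(1-\ell_i)\big\}\ge\|L\|_1+\tfrac18\sum_i|d_i| .
\]
This shows in particular that $\hat D$ exists. Now let $\diag(d)=D-\hat D$. Optimality of $\hat D$ gives $\|L+H\diag(d)H+H\Xi H\|_1\le\|L+H\Xi H\|_1$, so $\sum_i|d_i|\le16\|\Xi\|_1\le16\sqrt N\|\Xi\|_2$. Setting negative eigenvalues to zero is the Frobenius projection onto a convex set that contains $L$, so it does not increase the Frobenius distance to $L$.
\end{proof}

\begin{lemma}\label{l:noise}
For nonrandom $M$, we have $G(\cT,M)=L(\cT,M)+H(D+\Xi)H$, where $D$ is admissible, $\Xi$ is symmetric, and $\E\|\Xi\|_2^2\le CKT_0\,\chi(M)$. The matrices $D$ and $\Xi$ involve only the shocks in $\cT$.
\end{lemma}

\begin{proof}
Drop the subscripts $\cT,M$. Set $D_{ii}=\E\langle E_i,E_i\rangle$ in case (a), which does not depend on $i$, and $D_{ii}=\langle E_i,E_i\rangle$ in case (b). The identity holds with
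\[
\Xi_{ij}=\langle S_i,E_j\rangle+\langle E_i,S_j\rangle+\langle E_i,E_j\rangle-D_{ij}.
\]
Condition~\ref{c:shock} implies $\Var(\sum_tx_t'\varepsilon_{jt})\le(2m+1)\sum_tx_t'\Sigma_jx_t$ for fixed vectors $x_t$. Hence $\E\langle A,E_j\rangle^2\le(2m+1)\chi(M)\E\|A\|_2^2$ for any $A$ independent of $E_j$. Taking $A=S_i$, and $A=E_i$ with $i\ne j$, and using \eqref{eq:size}, we bound all terms except the diagonal quadratic terms in case (a). For those, $V\preceq(2m+1)I_{T_0}\otimes\Sigma_i$, and Condition~\ref{c:id}(a) with $A=P_\cT\otimes M$ gives
\[
\Var\langle E_i,E_i\rangle\le CT_0\tr(M\Sigma_iM\Sigma_i)\le CKT_0\,\chi(M).\qedhere
\]
\end{proof}

The next lemma shows that $M_h$ keeps the noise bounded in every direction.

\begin{lemma}\label{l:white}
$\E\chi(M_h)\le C\rho/(\rho+K/T_0)$.
\end{lemma}

\begin{proof}
Since $\Omega_h\succeq(K/T_0)I_K$, we always have $\chi(M_h)\le\rho T_0/K\le T_0$. It therefore suffices to prove $\E\chi(M_h)\le C$, and we may assume $T_0\ge16(m+1)$. In case (a) all $\Sigma_i$ are equal. So in both cases it is enough to bound $\|M_h\Sigma_iM_h\|=\sup_xx'\Sigma_ix/x'\Omega_hx$ for a fixed $i\in\mathcal U$.

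Keep every $(m+1)$th period of $\cT_h^*$ and form $n\ge cT_0$ disjoint pairs from these periods. For the $s$th pair $(t,t')$, let $X_s$ be the $N\times K$ matrix whose $l$th row is row $t$ minus row $t'$ of $S_l+E_l$. The $X_s$ are independent, $\sum_s\E\|X_s\|_2^2\le CKT_0$, and $(v^{h,i})'X_sx=(g_t^{h,i}-g_{t'}^{h,i})'x$. For a small constant $\eta>0$, let
\[
\mathcal X=\{(v,x):\ v\in\mathcal V_i,\ x'\Sigma_ix=1,\ |x|^2\le\eta T_0/K\}.
\]
For fixed $(v,x)\in\mathcal X$ we can write $v'X_sx=a+x'\varepsilon_{it}$, with $a$ independent of $\varepsilon_{it}$. Given $a$, its second moment is $a^2+1$ and its fourth moment is at most $8\kappa(a^2+1)^2$. The Paley--Zygmund inequality gives $\Pr(|v'X_sx|\ge1/2)\ge9/(128\kappa)$. With $\psi(u)=\min\{|u|,1\}$, it follows that $\E\psi(v'X_sx)\ge p:=1/(32\kappa)$.

Let $\zeta=\sup_{\mathcal X}\sum_s\{\E\psi(v'X_sx)-\psi(v'X_sx)\}$, with $\zeta=0$ if $\mathcal X$ is empty. Let $\epsilon_s$ be independent random signs. Since $\psi$ is 1-Lipschitz and $\psi(0)=0$, symmetrization and the contraction principle (Boucheron, Lugosi and Massart, 2013, Chapter 11) give
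\[
\E\zeta\le2\,\E\sup_{\mathcal X}v'\Big(\sum_s\epsilon_sX_s\Big)x\le2\sqrt{2\eta T_0/K}\,\sqrt{CKT_0}\le pn/4
\]
for small enough $\eta$. Changing one $X_s$ changes $\zeta$ by at most one. The bounded differences inequality thus gives $\Pr(\zeta>pn/2)\le e^{-p^2n/8}$.

Suppose that $\zeta\le pn/2$. Then $\sum_s\psi(v'X_sx)\ge pn/2$ on $\mathcal X$, and so $\sum_s(v'X_sx)^2\ge p^2n/4$ by the Cauchy--Schwarz inequality. Take any $x$ with $x'\Sigma_ix=1$. If $|x|^2\le\eta T_0/K$, the choice $v=v^{h,i}$ gives $x'\Omega_hx\ge p^2n/(8T_0)\ge c$. Otherwise $x'\Omega_hx\ge K|x|^2/T_0>\eta$. Hence $\E\|M_h\Sigma_iM_h\|\le C+T_0e^{-cT_0}\le C$.
\end{proof}

It remains to show that $M_h$ preserves enough signal. Define
\[
q(b)=\sum_{h=1}^2\langle\Lambda(b),\Lambda(b)\rangle_{\cT_h,M_h},\qquad q=\min_{|b|=1}q(b).
\]

\begin{lemma}\label{l:signal}
$\displaystyle\E q^{-2}\le C\min\Big\{\frac1{KT_0^2K_\lambda},\ \frac{\rho+K/T_0}{(KT_0)^2}\Big\}$.
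\end{lemma}

\begin{proof}
\emph{First bound.} Let $W_1=K+T_0^{-1}\sum_{h,i,t}|g_t^{h,i}|^2$. Since $\mathbf 1'v^{h,i}=0$ and $|v^{h,i}|^2\le2$, \eqref{eq:size} gives $\E W_1\le CK$.

Fix a unit vector $b$. Let $A_h=P_{\cT_h}\Lambda(b)$ have nonzero singular values $a_j$ and right singular vectors $y_j$, and put $\omega_j=y_j'\Omega_hy_j$. There are at most $T_0$ such vectors, so $\sum_j\omega_j\le W_1$. Jensen's inequality gives $y_j'M_hy_j\ge\omega_j^{-1/2}$, and H\"older's inequality gives
\[
\sum_ja_j^{4/3}\le\Big(\sum_ja_j^2\omega_j^{-1/2}\Big)^{2/3}\Big(\sum_j\omega_j\Big)^{1/3}.
\]
Thus $\tr(A_hM_hA_h')\ge\|A_h\|_{4/3}^2/\sqrt{W_1}$. Since $A_1+A_2=\Lambda(b)$, the triangle inequality yields
\[
q(b)\ge\frac{\|\Lambda(b)\|_{4/3}^2}{2\sqrt{W_1}}\ge\frac{KT_0\sqrt{K_\lambda}}{2\sqrt{W_1}},
\]
which proves the first bound.

\emph{Second bound.} Let $L_h=L(\cT_h^*,I_K)$ and $\Delta_h=\|\cF(G(\cT^*_h,I_K))-L_h\|$. Lemmas \ref{l:correct} and \ref{l:noise} give $\E\Delta_h\le C\sqrt{KT_0\rho}$. For $i\in\mathcal U$, the set $\mathcal V_i$ contains a null vector of $L_h$, namely $v(w^*)$ in case (a) and $Qe_i/Q_{ii}$ in case (b). Comparing $v^{h,i}$ with that vector gives $(v^{h,i})'L_hv^{h,i}\le4\Delta_h$. Splitting each gap into signal and shocks, we obtain for every fixed $x$
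\[
\sum_{t\in\cT_h^*}(x'g_t^{h,i})^2\le8\Delta_h|x|^2+4\sum_{t\in\cT_h^*}\sum_l(x'\varepsilon_{lt})^2 .
\]
Therefore $\E\Omega_h\preceq C(K/T_0+\sqrt{K\rho/T_0}+\rho)I_K\preceq C(\rho+K/T_0)I_K$.

Let $W_2=\sum_h\sum_{a=1}^f\langle\Lambda(e_a),\Lambda(e_a)\rangle_{\cT_h,\Omega_h}$, so that $\E W_2\le CKT_0(\rho+K/T_0)$. A nonnegative quadratic form is at most its trace on unit vectors. Hence $\sum_h\langle\Lambda(b),\Lambda(b)\rangle_{\cT_h,\Omega_h}\le W_2$ when $|b|=1$. Expand the rows of $A_h$ in an eigenbasis of $\Omega_h$, and write $1=(\omega^{-1/2})^{2/3}\omega^{1/3}$ for each eigenvalue $\omega$. H\"older's inequality gives
\[
\underline\xi KT_0\le\|\Lambda(b)\|_2^2\le q(b)^{2/3}W_2^{1/3}.
\]
Thus $q^{-2}\le W_2/(\underline\xi KT_0)^3$, which proves the second bound.
\end{proof}

\subsection*{A lemma for the lower bound}

From here on, $\langle A,B\rangle=\tr(A'B)$. The following lemma limits what the data reveal about a randomly rotated matrix. Its proof uses integration by parts on the orthogonal group, a device known in random matrix theory as the Schwinger--Dyson equation.

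\begin{lemma}\label{l:haar}
Let $A$ be a fixed matrix with $n$ rows, let $U$ be uniform on the orthogonal group of $\R^n$, and let $\Gamma$ be an independent standard normal matrix. Put $\Theta=UA$, $X=\Theta+\Gamma$ and $\bar\Theta=\E(\Theta\mid X)$. Then $\E\|\bar\Theta\|_2^2\le6\|A\|_4^4/n$.
\end{lemma}

\begin{proof}
If $n=1$, then $\bar\Theta=A\tanh\langle A,X\rangle$. With $a=\|A\|_2$, this gives $\E\|\bar\Theta\|_2^2\le a^2\min\{1,a^2+a^4\}\le2a^4$.

Let $n\ge2$. Given $X$, the density of $U$ is proportional to $e^{\langle F,U\rangle}$, where $F=XA'$. Let $O_{ab}=e_ae_b'-e_be_a'$. By invariance of the uniform distribution, the derivative of $O_{ab}Ue^{\langle F,U\rangle}$ along $U\mapsto e^{sO_{ab}}U$ integrates to zero. That is,
\[
\E\big(O_{ab}^2U+\langle F,O_{ab}U\rangle O_{ab}U\mid X\big)=0 .
\]
Sum over $a<b$, using $\sum O_{ab}^2=-(n-1)I_n$ and $\sum\langle F,O_{ab}U\rangle O_{ab}=FU'-UF'$. This gives $(n-1)\E(U\mid X)=F-\E(UF'U\mid X)$. Multiply on the right by $A$, take the inner product with $\bar\Theta$, and take expectations. Since $\Theta X'\Theta=\Theta A'A+\Theta\Gamma'\Theta$,
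\[
(n-1)\E\|\bar\Theta\|_2^2=\E\langle XA'A,\bar\Theta\rangle-\E\langle\Theta A'A,\bar\Theta\rangle-\E\langle\Theta\Gamma'\Theta,\bar\Theta\rangle .
\]
The first expectation on the right equals $\E\langle XA'A,\Theta\rangle=\|A\|_4^4$. The second equals $\E\langle\bar\Theta A'A,\bar\Theta\rangle\ge0$.

For the third, let $\tilde\Theta$ be a draw from the posterior that is independent of $\Theta$ given $X$. Then $\partial\bar\Theta/\partial X_{tk}=\E(\tilde\Theta\tilde\Theta_{tk}\mid X)-\bar\Theta\bar\Theta_{tk}$, which is bounded. Gaussian integration by parts in $\Gamma$, given $\Theta$, yields
\[
\E\langle\Theta\Gamma'\Theta,\bar\Theta\rangle=\E\langle\Theta\tilde\Theta'\Theta,\tilde\Theta\rangle-\E\langle\Theta\bar\Theta'\Theta,\bar\Theta\rangle .
\]
We have $\|\Theta\|_4=\|\tilde\Theta\|_4=\|A\|_4$ and $\|\bar\Theta\|_4\le\|A\|_4$. By H\"older's inequality for Schatten norms, each term on the right is at most $\|A\|_4^4$ in absolute value. Hence $(n-1)\E\|\bar\Theta\|_2^2\le3\|A\|_4^4$.
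\end{proof}

\subsection*{Proofs}

\begin{proof}[Proof of Proposition~\ref{p:upper}]
Let $L=\sum_hL(\cT_h,M_h)$, and let $\hat L$ be the corrected matrix in \eqref{eq:weights}. The matrix $M_h$ is independent of the shocks in $\cT_h$. We may therefore apply Lemma~\ref{l:noise} conditionally on $M_h$, separately for each $h$, and add the two decompositions. Lemmas \ref{l:correct} and \ref{l:white} then give
\begin{equation}\label{eq:Lerr}
\E\|\hat L-L\|^2\le CKT_0\,\frac{\rho}{\rho+K/T_0}.
\end{equation}

Hoffman's (1952) theorem states that the distance from a point to a nonempty polyhedron is at most a constant times the point's violation of the defining constraints. The constant depends only on the coefficient matrix of the constraints. Apply it to $\{w\in\mathcal W:b(w)=0\}$, whose coefficient matrix involves only the donors' predictors. We obtain $w^\circ$ in this set with $|\hat w-w^\circ|\le C|b(\hat w)|$.

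Put $\hat v=v(\hat w)$ and $v^\circ=v(w^\circ)$. For $w\in\mathcal W$ we have $v(w)'Lv(w)=q(b(w))$, which vanishes at $w^\circ$. Optimality of $\hat w$ gives
\[
q|b(\hat w)|^2\le\hat v'L\hat v\le(v^\circ-\hat v)'(\hat L-L)(v^\circ+\hat v)\le C\|\hat L-L\|\,|b(\hat w)| .
\]
Thus $|b(\hat w)|\le C\|\hat L-L\|/q$. By the Cauchy--Schwarz inequality, \eqref{eq:Lerr} and Lemma~\ref{l:signal},
\[
\big(\E|b(\hat w)|\big)^2\le C\min\Big\{\frac1{K_\lambda T_0},\frac{\rho}{KT_0}\Big\}=\frac{C}{\Ke T_0}.
\]
For $t>T_0+m$, the shocks in \eqref{eq:error} are independent of $\hat w$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:lower}]
The upper bound is Proposition~\ref{p:upper}. For the lower bound we construct two mixtures of models in $\mathcal P(\Lambda^\circ,\rho)$ that are hard to distinguish.

\emph{The two mixtures.} A common shift of the $\mu_i$ is absorbed by $\delta_{t,k}$, so assume that the donor values sum to zero. Let $\mu^c=(0,\mu_2,\dots,\mu_N)'$. Take $\mu_1=\pm\vartheta$, with $\vartheta>0$ small enough that both values lie in the donor range.

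Write $\Lambda^\circ=\sum_{j\le r}\sqrt{KT_0\gamma_j}\,u_jy_j'$ for the singular value decomposition, with $\gamma_1\ge\dots\ge\gamma_r>0$. Let $\Sigma=\sum_{j\le r}s_jy_jy_j'$. The values $s_j>0$ and a prior on $U$ are chosen below. Before treatment, let the matrix $(\delta_{t,k})$ equal $-\bar\mu U\Lambda^\circ$. After treatment, let $\delta_{t,k}=0$ and $\tau_{1t,k}=-\mu_1\lambda_{t,k}$. The post-treatment data then have the same law under both signs and are independent of the pre-treatment data.

\emph{Reduction to a rotation.} The pre-treatment data of unit $i$ are $c_i^\pm U\Lambda^\circ+E_i$, where $c^\pm=\mu^c\pm\vartheta He_1$. The vectors $\mu^c$ and $He_1$ are orthogonal. So $c^+$ and $c^-$ have a common length $R\le\sqrt2|\mu^c|$, and they make angles $\pm\phi$ with $\mu^c$, where $\phi\le2\vartheta/R$.

Change the basis of $\R^N$ to an orthonormal basis that begins with the directions of $\mu^c$ and $He_1$. All but the first two transformed units are independent pure noise. Express the first two in the coordinates $y_j$, dividing the $j$th coordinate by $\sqrt{s_j}$. The data are equivalent to
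\[
(\Theta\cos\phi+\Gamma_1,\ \pm\Theta\sin\phi+\Gamma_2),\qquad\Theta=U[a_1u_1,\dots,a_ru_r],\qquad a_j^2=\frac{R^2KT_0\gamma_j}{s_j},
\]
where $\Gamma_1$ and $\Gamma_2$ are independent standard normal matrices.

Let $p_\phi$ be the density of this pair for the plus sign, averaged over $U$. It is a rotation of $p_0$, so $\int|\partial p_\phi/\partial\phi|$ does not depend on $\phi$. At $\phi=0$ the score is $\langle\bar\Theta,\Gamma_2\rangle$, where $\bar\Theta=\E(\Theta\mid\Theta+\Gamma_1)$. Its variance is $\Phi=\E\|\bar\Theta\|_2^2$. Integrating from $-\phi$ to $\phi$ bounds the total variation distance between the mixtures:
\begin{equation}\label{eq:tv}
\mathrm{TV}\le\phi\sqrt\Phi\le2\vartheta\sqrt\Phi/R .
\end{equation}

\emph{Choice of the covariance.} If $K/\rho\ge T_0/2$, take $s_j=\rho/2$ and $U=I_{T_0}$. Then $\tr\Sigma\le T_0\rho/2\le K$ and $\Phi=\sum_ja_j^2\le2R^2\bar\xi KT_0/\rho$.

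If $K/\rho<T_0/2$, take
\[
s_j=\min\big\{\rho,\ K\gamma_j^{2/3}/K_\lambda^{1/3}\big\}.
\]
Then $\tr\Sigma\le K$ and $\|\Sigma\|\le\rho$. Let $j_0$ be the number of indices with $s_j=\rho$. These are the first $j_0$ indices, and $j_0\le K/\rho<T_0/2$. Let $U$ fix $u_1,\dots,u_{j_0}$ and act as a uniform orthogonal matrix on their orthogonal complement, whose dimension exceeds $T_0/2$. The first $j_0$ columns of $\Theta$ are then known, and Lemma~\ref{l:haar} applies to the others. For $j>j_0$ we have $a_j^4=R^4T_0^2K_\lambda^{2/3}\gamma_j^{2/3}$. Hence
\[
\Phi\le\sum_{j\le j_0}a_j^2+\frac{12}{T_0}\sum_{j>j_0}a_j^4\le R^2\bar\xi\,\frac{KT_0}{\rho}+12R^4T_0K_\lambda .
\]

\emph{Conclusion.} In both cases \eqref{eq:tv} gives $\mathrm{TV}\le C\vartheta\sqrt{\Ke T_0}$, with $C$ depending only on $\bar\xi$ and $|\mu^c|$. Set $\vartheta=c/\sqrt{\Ke T_0}$. Since $\Ke T_0\ge1$, a small $c$ keeps $\pm\vartheta$ in the donor range and makes $\mathrm{TV}\le1/2$.

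For any estimator of $\mu_1$, the mean absolute errors under the two mixtures sum to at least $2\vartheta(1-\mathrm{TV})\ge\vartheta$. Some model in the class therefore has error at least $\vartheta/2$. Applying this to the estimator $\sum_j\tilde w_j\mu_j$ proves the first claim. The same argument applied to $\bar\tau_k=\mp\vartheta\bar\lambda_k$ proves the second.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:limits}]
Set $\delta_{t,k}=0$, and let $\mu_1$ be the midpoint of the donor range plus or minus $\vartheta$. Only the data of unit 1 differ between the two models. Let $\Lambda_t\in\R^K$ be row $t$ of $\Lambda^\circ$, and let the shock covariance in period $t$ be a matrix $\Sigma^{(t)}$ whose range contains $\Lambda_t$. The total variation distance between the two Gaussian laws is at most $\vartheta\sqrt{\mathcal I}$, where $\mathcal I=\sum_t\Lambda_t'(\Sigma^{(t)})^+\Lambda_t$ and $+$ denotes the pseudoinverse.

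For part 1, let $r=\operatorname{rank}\Lambda^\circ$, and let every $\Sigma^{(t)}$ be $\min\{\rho,K/r\}$ times the projector onto the row space of $\Lambda^\circ$. Then $\mathcal I\le\bar\xi T_0\max\{K/\rho,r\}$. For part 2, let $\Sigma^{(t)}$ be $\rho$ times the projector onto the span of $\Lambda_t$. Then $\mathcal I\le\bar\xi KT_0/\rho$. The last step of the preceding proof gives both claims.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dm}]
Replace $P_\cT$ by the orthogonal projector that restricts a series to $\cT$ and centers it there. This removes the intercepts. Lemma~\ref{l:correct} is unchanged. Lemma~\ref{l:noise} uses only that $P_\cT$ is an orthogonal projector supported on $\cT$. Lemma~\ref{l:white} uses only differences of gaps within a block, which centering preserves. In Lemma~\ref{l:signal}, centering does not increase the sums of squares that are bounded from above, and $A_1+A_2$ becomes the matrix $\Lambda(b)$ demeaned within each half. The proof of Proposition~\ref{p:upper} then applies as written.
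\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Abadie, A., Diamond, A., and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. \emph{Journal of the American Statistical Association}, 105, 493--505.
\item Amjad, M., Misra, V., Shah, D., and Shen, D. (2019). mRSC: Multi-dimensional robust synthetic control. \emph{Proceedings of the ACM on Measurement and Analysis of Computing Systems}, 3(2).
\item Boivin, J. and Ng, S. (2006). Are more data always better for factor analysis? \emph{Journal of Econometrics}, 132, 169--194.
\item Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Chamberlain, G. and Moreira, M. (2009). Decision theory applied to a linear panel data model. \emph{Econometrica}, 77, 107--133.
\item Duchi, J., Hazan, E., and Singer, Y. (2011). Adaptive subgradient methods for online learning and stochastic optimization. \emph{Journal of Machine Learning Research}, 12, 2121--2159.
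\item Ferman, B. and Pinto, C. (2021). Synthetic controls with imperfect pretreatment fit. \emph{Quantitative Economics}, 12, 1197--1221.
\item Fry, J. (2023). A method of moments approach to asymptotically unbiased synthetic controls. arXiv:2312.01209.
\item Gleser, L. (1981). Estimation in a multivariate ``errors in variables'' regression model: Large sample results. \emph{Annals of Statistics}, 9, 24--44.
\item Hirshberg, D. (2021). Least squares with error in variables. arXiv:2104.08931.
\item Hoffman, A. (1952). On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49, 263--265.
\item Mendelson, S. (2015). Learning without concentration. \emph{Journal of the ACM}, 62(3).
\item Saunderson, J., Chandrasekaran, V., Parrilo, P., and Willsky, A. (2012). Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. \emph{SIAM Journal on Matrix Analysis and Applications}, 33, 1395--1416.
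\item Shi, X., Li, K., Miao, W., Hu, M., and Tchetgen Tchetgen, E. (2021). Theory for identification and inference with synthetic controls: A proximal causal inference framework. arXiv:2108.13935.
\item Sun, L., Ben-Michael, E., and Feller, A. (2025). Using multiple outcomes to improve the synthetic control method. arXiv:2311.16260, version of February 2025.
\item Tian, W., Lee, S., and Panchenko, V. (2023). Synthetic controls with multiple outcomes. arXiv:2304.02272.
\item Valiant, G. and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. \emph{SIAM Journal on Computing}, 46, 429--455.
\end{list}

\end{document}
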